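# The Limits of Learning String Transformations on Top of Identity Rules

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

"Saint Paul St" and "St Paul Street" name the same street, yet the two copies of "St" do not correspond. To explain such a pair correctly, a learner must give up a match between equal tokens. In this paper, we show that this possibility makes the top-$k$ rule learning problem of Arasu, Chaudhuri and Kaushik very hard to approximate. We take the identity rules as given and measure the coverage that the learned rules add to them. For single-token rules and inputs of $n$ tokens, the known greedy algorithm has approximation ratio at most $\min(k+2,\sqrt n+1)$. We prove that both exponents are optimal: unless P = NP, no polynomial-time algorithm has ratio $k^{1-\epsilon}$ or $n^{1/2-\epsilon}$. This holds even if $k$ single-token rules explain all the differences and the algorithm may return any constant multiple of $k$ rules, of any length. On such fully explainable inputs, with budget $k$ and strings of at most $\ell$ tokens, we also give a randomized $2^{O(\ell)}$-approximation and prove that ratio $2^{\Omega(\ell)}$ is NP-hard for large constant $\ell$.

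## 1. INTRODUCTION

Record matching benefits from transformations such as `Saint` → `St`. Arasu, Chaudhuri and Kaushik [2] proposed learning them from pairs of matching strings. Their *top-$k$ rule learning problem* asks for $k$ rules that, together with a set of *prior* rules, align as many tokens of the examples as possible. They showed that the problem is NP-hard and gave a greedy algorithm. For single-token rules and no prior rules, this algorithm obtains a fraction $\frac12(1-e^{-2})\approx0.43$ of the optimal coverage.

The problem is, however, meant to be used with prior rules. They are introduced in [2] so that a learner is not rewarded for identity rules such as `Paul` → `Paul`. With identity rules as priors, a guarantee on total coverage says little. If equal tokens already cover half of the input, an algorithm that learns nothing meets the 0.43 bound. The quantity that reflects learning is the *gain*, the coverage added to that of the identity rules. Gain and total coverage have the same optimal solutions. We ask whether a constant-factor guarantee is possible for the gain.

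| Id | Left | Right |
|---|---|---|
| E1 | Saint Paul St | St Paul Street |
| E2 | Doctor King Dr | Dr King Drive |

**Figure 1: Matches in which equal tokens should not be aligned**

Figure 1 shows the difficulty. In E1, the rules `Saint` → `St` and `St` → `Street` together complete the alignment, although neither gains anything alone. The greedy algorithm first matches `St` with `St`, and can then only propose `Saint` → `Street`. One might hope that a more careful algorithm, willing to revise its alignments, would have a far better guarantee. We show that it would not.

### Overview and Contributions

Consider $N$ examples, each with one unmatched token on either side. Any $k$ of them can be explained by memorizing one rule per example. Our main result (Theorem 4) concerns inputs with $k\le N^{1/2+\epsilon}$. It says that even when $k$ rules explain *all* $N$ examples, it is NP-hard to explain more than $N^{1/2+\epsilon}$ of them. Figure 2 lists the resulting bounds. There, $n$ is the total number of tokens and $\ell$ is the maximum string length. An instance is *realizable* if $k$ single-token rules explain all its differences.

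| Parameter | Achievable ratio (single-token rules) | NP-hard ratio |
|---|---|---|
| $k$ | $k+2$, by greedy | $k^{1-\epsilon}$ |
| $n$ | $\sqrt n+1$, by greedy | $n^{1/2-\epsilon}$ |
| $\ell$ | $2^{O(\ell)}$, randomized, if realizable | $2^{\Omega(\ell)}$, for large constant $\ell$ |

**Figure 2: Approximating the gain. The lower bounds hold on realizable instances, with or without multi-token rules.**

The obstacle to such lower bounds is that a reduction cannot forbid any rule. The learner may connect any two tokens of an example, and so bypass any gadget placed between them. We therefore name tokens by overlapping pieces of a long sequence. An intended rule then recurs in many examples, and a bypassing rule in far fewer. Random sequences give a simple reduction with short strings. Folded Reed–Solomon codewords give a deterministic reduction with the optimal exponents.

Section 2 states the problem and Section 3 proves the upper bounds. Sections 4 and 5 present the two reductions. We discuss related work in Section 6 and conclude in Section 7.

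## 2. PRELIMINARIES

### 2.1 Rule Learning with Identity Priors

We use the unweighted model of [2]. The input is a collection $E^+$ of $N$ examples $\langle X,Y\rangle$, each a pair of token sequences. An *application* of a rule $x\to y$ to an example selects a contiguous occurrence of $x$ in $X$ and one of $y$ in $Y$, and *covers* their tokens. Both $x$ and $y$ are nonempty. If both are single tokens, the rule is a *unit rule*.

An *alignment* is a set of applications that cover no position twice. It need not respect token order, and it is *complete* if it covers every position. For a rule set $\mathcal R$, the coverage $Cov(\mathcal R,E^+)$ is the sum, over the examples, of the largest number of positions covered by an alignment using $\mathcal R$. Let $\mathcal I$ be the set of all unit rules $a\to a$.

**Definition 1.** *The* gain *of $\mathcal R$ is*
$$Gain(\mathcal R)=Cov(\mathcal I\cup\mathcal R,E^+)-Cov(\mathcal I,E^+).$$
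*The set $\mathcal R$* helps *an example if adding $\mathcal R$ to $\mathcal I$ raises the coverage of that example. An instance $(E^+,k)$ is* realizable *if $\mathcal I$ and at most $k$ further unit rules align every example completely.* □

Let OPT be the largest gain of at most $k$ rules from the permitted class, which is either the unit rules or all rules. On realizable instances the two classes give the same value. An algorithm has *ratio* $\rho$ if its gain is at least $\mathrm{OPT}/\rho$. For a randomized algorithm we use the expected gain.

### 2.2 Chains

**Definition 2.** *A token of an example $\langle X,Y\rangle$ is a* source *if it occurs more often in $X$, a* sink *if it occurs more often in $Y$, and* inner *otherwise. A* chain *is a sequence of distinct tokens $v_0,\dots,v_p$ in which $v_0$ is a source, $v_p$ is a sink, and the rest are inner. Its rules are $v_0\to v_1,\dots,v_{p-1}\to v_p$.* □

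**Lemma 1.** *A set of unit rules helps an example if and only if it contains the rules of a chain of that example.*

**Proof:** Alignments by unit rules are matchings between left and right positions. Fix a maximum matching that uses only $\mathcal I$. It covers all occurrences of inner tokens. It leaves free a left occurrence of each source and a right occurrence of each sink. Given a chain, remove one identity application for each of its $p-1$ inner tokens and apply its $p$ rules. The matching grows.

Conversely, if the rules help, there is an augmenting path. Reading its tokens from the left endpoint and omitting identity edges gives a walk from a source to a sink along the given rules. A shortest such walk through tokens of the example is a chain. □

## 3. RULE LEARNING ALGORITHMS

In this section all rules are unit rules. The greedy algorithm of [2] starts from maximum alignments under $\mathcal I$. In each of $k$ iterations, it selects the rule that can add the most applications on uncovered positions, and adds them.

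**Theorem 1.** *For unit rules, the greedy algorithm has ratio at most $\min(k+2,\sqrt n+1)$.*

**Proof:** Regard the alignments of all examples as one matching. Let $M_0$ be the initial matching and $s$ the number of applications that greedy adds, so that its gain is at least $2s$. Let $\mathcal R^*$ be optimal, with maximum matching $M^*$ and gain $2s^*>0$.

The symmetric difference of $M_0$ and $M^*$ contains $s^*$ disjoint augmenting paths. Each joins a free left occurrence of a token $a$ to a free right occurrence of a token $b$ in the same example. Here $a\ne b$, since $M_0$ is maximum under $\mathcal I$. Along the path, the token changes only when a rule of $\mathcal R^*$ is traversed from left to right. Hence $a$ is the left side of a rule of $\mathcal R^*$, and $b$ is the right side of one.

Joining the endpoints of each path directly thus gives $s^*$ disjoint applications on initially free positions, using at most $k^2$ different rules. Greedy blocks at most $2s$ of them. Every iteration therefore adds at least $(s^*-2s)/k^2$ applications. Summing over the iterations gives $s^*\le(k+2)s$.

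If $s<k$, some iteration added nothing. Then one side of every example is fully covered, and greedy is optimal. Otherwise $\rho=s^*/s\le s+2$, so $\rho(\rho-2)\le s^*\le n/2$ and $\rho\le\sqrt n+1$. □

**Example 1.** *Let $k\ge4$ be even, and take the examples $\langle a_i\,b,\ b\,c_j\rangle$ for $1\le i,j\le k/2$. The $k$ rules $a_i\to b$ and $b\to c_j$ help all $k^2/4$ examples. Greedy selects $k$ rules of the form $a_i\to c_j$ and helps $k$ examples. So it loses a factor $k/4$ even on two-token strings.* □

For short strings and realizable instances, linear programming does better.

**Theorem 2.** *On realizable instances whose strings have at most $\ell$ tokens, a randomized polynomial-time algorithm has ratio $3\ell\cdot12^\ell$.*

**Proof:** If $k<4\ell$, use Theorem 1. Otherwise, discard the examples that $\mathcal I$ aligns completely. Find values $x_r\in[0,1]$ for the unit rules, with $\sum_r x_r\le k$, such that each remaining example admits a flow of value 1 from its sources to its sinks. The flow passes through inner tokens only, and the arc $(a,b)$ has capacity $x_{a\to b}$. This is a linear program, and it is feasible by Lemma 1. Keep each rule $r$ independently with probability $x_r/2$. Return the kept rules if there are at most $k$ of them, and nothing otherwise.

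Fix an example and its flow $y$, which we may take to be acyclic. Let $y_v$ be the flow out of $v$. Draw a chain $\pi$ by starting at source $v$ with probability $y_v$, and leaving each token $v$ along arc $f$ with probability $y_f/y_v$. The chain visits an inner token $v$ with probability $y_v$, and
$$\prod_{f\in\pi}y_f=\Pr[\pi]\prod_{\text{inner }v\in\pi}y_v .$$
By acyclicity, $\pi$ is determined by its set of tokens, so its entropy is at most $\ln 4^\ell$. Consequently
$$\mathbb E\Big[-\ln\prod_{f\in\pi}y_f\Big]\le \ell\ln4+\sum_{\text{inner }v}y_v\ln\frac1{y_v}\le\ell\ln4+\frac\ell e\le\ell\ln6 .$$
Some chain therefore has $\prod x_r\ge6^{-\ell}$. It has at most $\ell$ rules, so all are kept with probability at least $12^{-\ell}$.

Given this event, Markov's inequality shows that with probability at least $1/3$, at most $3k/4$ other rules are kept. The budget is then respected. So each example contributes at least $\frac23\,12^{-\ell}$ to the expected gain, and at most $2\ell$ to OPT. □

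## 4. LOWER BOUNDS FOR SHORT STRINGS

All lower bounds below hold whether or not multi-token rules are permitted. We always take $0<\epsilon<1/2$.

**Theorem 3.** *(a) There is a constant $b>1$ such that, for every sufficiently large constant $\ell$, ratio $b^\ell$ is NP-hard on realizable instances whose strings have at most $\ell$ tokens.*

*(b) Fix $\epsilon$. Unless NP = ZPP, no polynomial-time algorithm has ratio $\max(k^{1-\epsilon},n^{1/2-\epsilon})$ on realizable instances whose strings have $O(\log n)$ tokens.*

Logarithmic length is the right threshold in (b), since Theorem 2 gives ratio $n^{o(1)}$ when $\ell=o(\log n)$.

### 4.1 Layered Examples

We reduce from hitting set. An instance consists of nonempty sets $S_1,\dots,S_m$ with union $U$, and an integer $c$ with $1\le c\le m$. In a *Yes* instance, some $c$ or fewer elements meet every $S_i$. We use two published results.

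**Fact 1** ([3, 11]). *There are constants $\Delta$ and $0<\alpha\le1$ for which it is NP-hard to distinguish Yes instances from* No *instances, in which every hitting set has more than $(1+\alpha)c$ elements. This holds when the sets are the edges of a graph of maximum degree at most $\Delta$.*

**Fact 2** ([4]). *For every constant $g\ge1$, it is NP-hard to distinguish Yes instances from* No *instances, in which every hitting set has more than $gc$ elements.*

Let $L$ be even. A *layered example* is specified by a *signature* $\sigma_j$ for each $0\le j\le L$, and an index $e_j\in\{1,\dots,m\}$ for each odd $j$. Its layer $j$ consists of

- the single token $(j,\sigma_j)$, if $j$ is even;
- the tokens $(j,\sigma_j,u)$ for $u\in S_{e_j}$, if $j$ is odd.

The left string lists layers $0,\dots,L-1$, and the right string lists layers $1,\dots,L$. In both strings, we insert between consecutive tokens a *separator* token that belongs to this example alone.

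The two strings have equal length, at most $2L\max_i|S_i|$. The identity rules cover everything except the token of layer 0, the only source, and the token of layer $L$, the only sink.

A unit rule from a token of layer $i$ to a token of layer $j$ is a *step* if $j=i+1$ and a *jump* if $j\ge i+2$. It *crosses* each *boundary* $t$ with $i\le t<j$. It *fits* an example if both its tokens occur there. A rule set $\mathcal R$ *traverses* an example if each boundary $0,\dots,L-1$ is crossed by a fitting step or jump of $\mathcal R$. The *score* of $\mathcal R$ is $|\mathcal R|$ plus the number of examples it traverses.

**Lemma 2.** *Consider a collection of layered examples in which $(\sigma_j,\sigma_{j+1})$ takes at most $p_j$ values.*

*(a) If the hitting set instance is a Yes instance and $k\ge c\sum_jp_j$, then the learning instance is realizable.*

*(b) Any set of rules, of any lengths, helps at most as many examples as its score.*

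**Proof:** (a) For each $j$, each value of $(\sigma_j,\sigma_{j+1})$, and each $u$ in the hitting set, take the step with these signatures whose odd-layer token has element $u$. These steps contain a chain of every example, and a chain covers both missing tokens.

(b) A multi-token rule that applies to an example contains its separator. A rule containing a separator applies to at most one example. So in all but $|\mathcal R|$ examples, only unit rules between layer tokens apply. If such an example is helped, Lemma 1 gives a chain from layer 0 to layer $L$. This chain crosses every boundary. □

The score is computable in polynomial time. Suppose a reduction maps Yes instances to realizable instances, and No instances to instances where every rule set of the permitted size has score at most $B$. In the first case $\mathrm{OPT}=2N$, so an algorithm with ratio below $N/B$ returns a set with score above $B$. It thus distinguishes the two cases. We call $N/B$ the *gap*.

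### 4.2 Signatures from a Random Sequence

Take an instance from Fact 1. We may assume $m\le\Delta c$, since otherwise it is not a Yes instance. Put $\eta=\alpha/\Delta$. In a No instance, every set $C\subseteq U$ misses at least
$$(1+\alpha)c-|C| \tag{1}$$
edges, because adding an endpoint of each missed edge to $C$ gives a hitting set.

Fix integers $w\ge2$ and $q\ge2cw/\eta$. To draw an example, choose $z_0,\dots,z_{L+w-1}\in\{1,\dots,q\}$ and all indices $e_j$ independently and uniformly. Set
$$\sigma_j=(z_j,\dots,z_{j+w-1}),\qquad k=cLq^{w+1}.$$
For a Yes instance, every collection of such examples is realizable by Lemma 2(a).

**Lemma 3.** *For a No instance, any fixed set of at most $k$ rules traverses a random example with probability at most $kq^{-2w}+e^{-\eta L/(6w)}$.*

**Proof:** Call a jump from layer $i$ to layer $j$ *long* if $j-i\ge w$, and *short* otherwise. A long jump prescribes $2w$ symbols of $z$. So some long jump fits with probability at most $kq^{-2w}$.

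A short jump prescribes at least $w+2$ symbols and crosses fewer than $w$ boundaries. The expected number of boundaries crossed by fitting short jumps is therefore at most $kwq^{-w-2}\le\eta L/2$.

For a boundary $t$ and a value $\zeta$ of $(z_t,\dots,z_{t+w})$, consider the chosen steps across $t$ whose signatures are given by $\zeta$. Let $C(t,\zeta)$ be the set of elements $u$ that they name. These $Lq^{w+1}$ sets have average size at most $c$. Given $\zeta$, a step fits across $t$ exactly when $C(t,\zeta)$ meets the random edge of the odd layer. By (1), the expected number of boundaries crossed by fitting steps is at most $(1-\alpha c/m)L\le(1-\eta)L$.

Let $B_t$ be the event that no fitting step or short jump crosses $t$. We have shown that $\sum_t\Pr[B_t]\ge\eta L/2$. The event $B_t$ depends only on variables $z_i$ and $e_i$ with $t-w<i<t+2w$. Hence the events within one residue class of $t$ modulo $3w$ are independent. In some class their probabilities sum to at least $\eta L/(6w)$, so with probability at most $e^{-\eta L/(6w)}$ none of them occurs. If some $B_t$ occurs, traversal requires a long jump. □

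**Proof of Theorem 3:** (a) Let $w=2$, and let $L$ be the largest even integer with $4L\le\ell$. Let
$$q=c\,\big\lceil\max(4/\eta,\ 2Le^{\eta L/12})\big\rceil .$$
Include one example for every outcome of the random choices. Their number is polynomial for constant $\ell$, and $N\ge q^4$. For a No instance, Lemma 3 bounds every score by
$$N\big(2kq^{-4}+e^{-\eta L/12}\big)\le2Ne^{-\eta L/12}.$$
For large $\ell$, the gap exceeds $b^\ell$ with $b=e^{\eta/50}$.

(b) Let $w$ be a large constant. Let $q$ be the larger of $\lceil2cw/\eta\rceil$ and a sufficiently large constant. Let $L$ be the least even integer with $L\ge12w^2\ln q/\eta$. Draw $N=q^{2w}$ independent examples. Their strings have $O(\log n)$ tokens, and $k\le q^{w+3}/2$ and $n\le q^{2w+1}$.

For a No instance, a fixed rule set traverses at most $k+1\le2k$ examples in expectation. It traverses $kq$ or more with probability at most $(2e/q)^{kq}\le2^{-kq}$. There are at most $q^{w+2}$ possible layer tokens, and hence at most $q^{(2w+5)k}$ sets of at most $k$ steps and jumps. By a union bound, with probability at least $1/2$ every score is at most $k(q+1)\le q^{w+4}$.

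The gap $q^{w-4}$ exceeds both $k^{1-\epsilon}$ and $n^{1/2-\epsilon}$ when $w$ is large. An algorithm with the stated ratio would thus let us accept every Yes instance, and reject each No instance with probability at least $1/2$. This gives NP ⊆ coRP, which implies NP = ZPP. □

## 5. A DETERMINISTIC LOWER BOUND

We now remove the randomness and also allow the learner extra rules, at the price of longer strings.

**Theorem 4.** *Fix $\epsilon$ and $\beta\ge1$. Consider instances in which $k\le N^{1/2+\epsilon}$, every string has at most $N^\epsilon$ tokens, and the identity rules leave exactly one token of each string uncovered. It is NP-hard to distinguish the following cases.*

1. *The instance is realizable.*
2. *Every set of at most $\beta k$ rules, of any lengths, helps at most $N^{1/2+\epsilon}$ examples.*

*Moreover, unless P = NP, no polynomial-time algorithm has ratio $\max(k^{1-\epsilon},n^{1/2-\epsilon})$ on realizable instances, even if it may return $\beta k$ rules.*

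### 5.1 A Counting Lemma

The following lemma replaces the independence used in Lemma 3. It is a form of the list recovery bound for folded Reed–Solomon codes, and the argument is due to Guruswami and Rudra [8] (see also [9]). We include a proof for the parameters we need.

**Lemma 4.** *Let $\gamma$ generate $\mathbb F_q^*$, and let $d,D,h$ be positive integers with $d,h\le q-1$. Let $\mathcal A\subseteq\mathbb F_q^{D+1}$ have fewer than $h^{D+1}$ points. Then fewer than $q^D$ polynomials $f\in\mathbb F_q[X]$ of degree less than $d$ satisfy*
$$\big(x,f(x),f(\gamma x),\dots,f(\gamma^{D-1}x)\big)\in\mathcal A$$
*for at least $dDh$ values of $x$.*

**Proof:** By counting coefficients, some nonzero polynomial $\Phi$ of degree less than $h$ in each of $D+1$ variables vanishes on $\mathcal A$. For $f$ as in the statement, $\Phi(X,f(X),\dots,f(\gamma^{D-1}X))$ has degree less than $dDh$ and at least $dDh$ roots. So it is zero.

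The polynomial $X^{q-1}-\gamma$ is irreducible, because a root $\theta$ satisfies $\theta^{q^i}=\gamma^i\theta$ and thus has $q-1$ conjugates. Since $f(\gamma^i\theta)=f(\theta)^{q^i}$, the element $f(\theta)$ is a root of
$$\Psi(Y)=\Phi\big(\theta,Y,Y^q,\dots,Y^{q^{D-1}}\big).$$
As $h\le q-1$, distinct monomials in the last $D$ variables give distinct powers of $Y$. Their coefficients are polynomials in $\theta$ of degree less than $q-1$, not all zero. So $\Psi$ is nonzero, and its degree is less than $q^D$. Finally, $f(\theta)$ determines $f$, since $d\le q-1$. □

### 5.2 The Construction

Fix the constants
$$w=\max(48,\lceil25/\epsilon\rceil),\qquad D=w+48,\qquad\delta=(4w^2D)^{-(D+1)},\qquad g=40\beta/\delta .$$
Take an instance from Fact 2 with this $g$. Choose a prime $q$ between $\Lambda(m+|U|)$ and twice that number, where the constant $\Lambda$ is sufficiently large in terms of $w$ and $\beta$. Let $\gamma$ generate $\mathbb F_q^*$. Identify the field $K=\mathbb F_{q^2}$ with $\mathbb F_q^2$. Put
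$$P=q-1-D,\qquad L=4qP,\qquad k=5cq^{w+8}.$$

There is one layered example for each $f\in\mathbb F_q[X]$ of degree less than $2w$, so $N=q^{2w}$. Write $z_i=f(\gamma^i)$. For uniform $f$, any $2w$ of $z_0,\dots,z_{q-2}$ are independent and uniform, and they determine $f$.

A signature has a slowly changing part, the window, and a quickly changing part, made of tags.

*Windows.* An index $j$ belongs to *phase* $a(j)=\lfloor j/(4q)\rfloor$. The *window* of phase $a$ is $W_a=(z_a,\dots,z_{a+w-1})$.

*Tags.* Phases $16r,\dots,16r+15$ form *round* $r$. Its *block* is $(z_{w+16r+16},\dots,z_{w+16r+31})$. Read this block as eight elements of $K$, the coefficients of a polynomial $T_r$ of degree less than 8. Fix distinct points $\xi_0,\dots,\xi_{64q-1}\in K$. An index $j$ in round $r$ has the *tag* $\tau_j=T_r(\xi_{j\bmod64q})$.

*Layers.* Fix a map $\phi:K\to\{1,\dots,m\}$ that takes each value on at least a $1/(2m)$ fraction of $K$. Set
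$$\sigma_j=(W_{a(j)},\tau_j,\tau_{j+1}),\qquad e_j=\phi(\tau_{j+2}).$$

The construction takes polynomial time. The pair $(\sigma_j,\sigma_{j+1})$ takes at most $q^{w+6}$ values within a phase, and at most $q^{w+7}$ values at each of the $P$ phase changes. The total is at most $5q^{w+8}$. By Lemma 2(a), Yes instances become realizable.

For $0\le a\le P$, define the *view* of phase $a$ as $Z_a=(z_a,\dots,z_{a+D-1})$. For uniform $f$ it is uniform on $\mathbb F_q^D$, because $D\le2w$. If $a$ lies in round $r$, then $W_a$ and the blocks of rounds $r$ and $r+1$ are disjoint parts of $Z_a$. This gives the following property.

> (∗) The tags of rounds $r$ and $r+1$ are functions of $Z_a$. Any eight of them with distinct indices are uniform in $K$, independent of each other, and jointly independent of $W_a$.

### 5.3 Analysis of No Instances

Fix a No instance and a set $\mathcal R$ of at most $\beta k$ rules. Steps and jumps below are those in $\mathcal R$, and probabilities are over uniform $f$.

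A jump from layer $i$ to layer $j$ *starts* in phase $a(i)$. We now call it *long* if $a(j)-a(i)\ge w$, and *short* otherwise. A long jump prescribes two disjoint windows, so it fits at most one example.

Each phase $a<P$ contains $q$ boundaries $t$ divisible by 4, which we call its *tests*. An example *passes* a test if a fitting step crosses it. The next lemma says that few views allow an example to get through a phase, either by steps or by a short jump.

**Lemma 5.** *There are sets $A_0,\dots,A_{P-1}\subseteq\mathbb F_q^D$ with $\sum_a|A_a|<\delta q^{D+1}$ and the following property. If an example passes all tests of phase $a$, or if a short jump starting in phase $a$ fits it, then $Z_a\in A_a$.*

**Proof:** We bound the contribution of each cause to $\sum_a|A_a|/q^D$.

*Short jumps.* Consider a short jump from layer $i$ to layer $j$, and let $a=a(i)$. If $a(j)\ge a+8$, its two windows prescribe $z_a,\dots,z_{a+w+7}$. Otherwise it prescribes $W_a$ and the tags $\tau_i,\tau_{i+1},\tau_j,\tau_{j+1}$. These four indices are distinct and lie in phases $a$ to $a+8$, so (∗) applies.

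In both cases the jump can fit only if $Z_a$ lies in a certain set of density at most $q^{-w-8}$. Add this set to $A_a$. All short jumps together contribute at most $\beta kq^{-w-8}=5\beta c$.

*Tests.* Whether test $t$ of phase $a$ is passed depends only on $W_a$ and $\tau_t,\dots,\tau_{t+3}$, and hence only on $Z_a$. Add to $A_a$ the views for which all tests are passed.

For a window value $W$ and a triple $\tau\in K^3$, consider the steps across $t$ whose signatures are given by $W_a=W$ and $(\tau_t,\tau_{t+1},\tau_{t+2})=\tau$. Let $C(t,W,\tau)$ be the set of elements that they name. Given these values, the test is passed exactly when $C(t,W,\tau)$ meets $S_{\phi(\tau_{t+3})}$.

Each pair $(a,W)$ has $q\cdot q^6=q^7$ such sets. Call the pair *rich* if at least half of them are hitting sets. A rich pair uses more than $gcq^7/2$ rules, and different pairs use different rules. So the number of rich pairs is at most
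$$\frac{2\beta k}{gcq^7}=\frac{\delta q^{w+1}}4 .$$
Each window value has probability $q^{-w}$, so rich pairs contribute at most $\delta q/4$.

Now condition on $W_a=W$, where $(a,W)$ is not rich. If $C(t,W,\tau)$ is not a hitting set, the test fails with probability at least $1/(2m)$ over $\tau_{t+3}$. The number of failed tests therefore has mean $\mu\ge q/(4m)$. Different tests use disjoint quadruples of tags, so their failures are pairwise independent by (∗). By Chebyshev's inequality, no test fails with probability at most $1/\mu\le4m/q$. Summed over the phases, this contributes at most $4m$.

The total is at most $5\beta c+\delta q/4+4m$. This is less than $\delta q$ when $\Lambda$ is large, since $c\le m\le q/\Lambda$. □

**Proof of Theorem 4:** Suppose that $\mathcal R$ traverses the example of $f$ and that no long jump fits it. Call a phase $a<P$ *marked* if $Z_a\in A_a$.

Consider any phase $a<P$. If all its tests are passed, it is marked. Otherwise one of its tests is crossed by a fitting short jump. This jump starts in one of the phases $a-w+1,\dots,a$, and that phase is marked. It follows that at least $P/w$ phases are marked.

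Apply Lemma 4 with
$$d=2w,\qquad h=\Big\lfloor\frac{P}{2w^2D}\Big\rfloor,\qquad\mathcal A=\{(\gamma^a,\zeta):0\le a<P,\ \zeta\in A_a\}.$$
For large $q$ we have $h\ge q/(4w^2D)$, so Lemma 5 gives $|\mathcal A|<\delta q^{D+1}\le h^{D+1}$. Each marked phase $a$ supplies a distinct value $x=\gamma^a$ as required in Lemma 4, and $dDh\le P/w$. So there are fewer than $q^D$ such polynomials $f$.

Long jumps fit at most $\beta k$ further examples. Since $k\le q^{w+9}$, the score of $\mathcal R$ is at most
$$2\beta k+q^{w+48}\le q^{w+49}\le N^{1/2+\epsilon}.$$
By Lemma 2(b), case 2 holds. Also $k\le N^{1/2+\epsilon}$, and each string has at most $2L|U|\le q^3\le N^\epsilon$ tokens. This proves the first statement.

For the second statement, run the construction with $\epsilon/8$ in place of $\epsilon$. The gap is at least $N^{1/2-\epsilon/8}$, while $k\le N^{1/2+\epsilon/8}$ and $n\le2N^{1+\epsilon/8}$. For large $N$, the gap exceeds both $k^{1-\epsilon}$ and $n^{1/2-\epsilon}$. □

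## 6. RELATED WORK

The problem, the use of identity priors, the greedy algorithm, and the link between unit rules and bipartite matching are from [2]. The hardness proof there reduces from maximum coverage, which has a constant-factor approximation, so it cannot give more than a constant gap. We know of no earlier superconstant lower bound for top-$k$ rule learning. Later systems learn richer transformation programs under different objectives [7, 12]. Kolaitis, Popa and Qian [10] prove inapproximability for selecting rules from a given list so as to minimize errors. In our setting every rule is available, and most of the work goes into handling unintended ones.

By Lemma 1, our problem asks for $k$ arcs that connect many terminal pairs, each within its own set of vertices. Angluin, Aspnes and Reyzin [1] study a related problem, in which every given vertex set must be made connected at minimum cost.

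The closest reductions we know concern transitive-closure spanners and shortcuts. Bhattacharyya et al. [5] combine a label cover instance with butterfly graphs to limit the value of unintended edges. Chalermsook et al. [6] develop this approach to obtain $n^\epsilon$-hardness, for some $\epsilon>0$, under the Projection Games Conjecture. Our signatures serve a similar purpose. Amplifying a gap by sampling and then derandomizing with a pseudorandom object is familiar from the hardness of maximum clique [13]. The algebra of Lemma 4 is from [8], and its use for expansion follows Guruswami, Umans and Vadhan [9].

## 7. CONCLUSION

We studied how much coverage an efficient learner can add to the identity rules. Unless P = NP, no polynomial-time algorithm extends the constant-factor guarantee of [2] to this measure. For unit rules, the greedy algorithm of [2] already has the best possible exponent in both $k$ and $n$. On realizable instances, short strings permit a better guarantee, but its exponential dependence on the length is unavoidable.

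These are worst-case results about the gain. They do not bound the ratio for total coverage, and the hard instances use long chains, which may be rare in real data. We leave open the exact base of the exponential in Theorems 2 and 3(a), and whether Theorem 3(b) holds assuming only P ≠ NP. It is also open whether multi-token rules make non-realizable instances harder still.
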